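# On Attaining the Monte Carlo Rate for Nested Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the levels of a nested expectation have finite variance and are linked by smooth Lipschitz functions. Nesting Monte Carlo (MC) estimators to depth $D$ then gives a mean squared error of $O(T^{-2/(D+2)})$ from $T$ samples. Multilevel methods reduce this to $O(T^{-1}\log^{2D}T)$, and reach $O(1/T)$ given moments of order $2^{D+1}$. We show that finite variance already suffices for the optimal rate $O(1/T)$ at every depth. More generally, given moments of any order $q\in(1,2]$, we construct an unbiased estimator with finite expected cost and a finite moment of the same order, so that nesting does not change the minimax rate. The estimator combines secant interpolation with adaptive sample sizes. We prove that adaptation is necessary: under finite variance, the best rate for estimators that choose their sample sizes in advance is exactly $T^{-1}\log^{2D}T$.

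## 1 Introduction

Monte Carlo (MC) integration asks very little of an integrand. A finite variance gives a mean squared error (MSE) of order $1/T$ from $T$ samples. In risk management (Gordy and Juneja, 2010), optimal stopping and probabilistic programming, however, the integrand is a non-linear function of another expectation, which may in turn contain further expectations.

Rainforth et al. (2018) analyzed the nested Monte Carlo (NMC) estimator, which replaces each expectation by a sample average. Their main result, Theorem 3, assumes that each level has finite average conditional variance. If the functions linking the levels have bounded first and second derivatives, it gives an MSE of $O(T^{-2/(D+2)})$ at depth $D$. Later methods come much closer to $1/T$, but they pay for each level of nesting. Either the error is multiplied by $\log^2T$, or the number of moments required doubles.

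We show that neither payment is necessary. Under the hypotheses of Rainforth et al., we construct an unbiased estimator with finite variance and finite expected cost, and obtain an MSE of $O(1/T)$ within a deterministic budget $T$. The hypotheses can also be weakened. A Dini continuous first derivative may replace the second derivative, and moments of order $q\in(1,2)$ give the optimal $L^q$ error $O(T^{-(1-1/q)})$.

We also explain why earlier estimators stop short of this. NMC and its multilevel refinements for repeated nesting decide how many samples to draw without looking at them. We prove that, under variance bounds alone, every such method has a worst-case MSE of order at least $T^{-1}\log^{2D}T$.

### 1.1 Related Work

The closest results build on multilevel MC (Heinrich, 2001; Giles, 2008) and its randomized, unbiased form (McLeish, 2011; Rhee and Glynn, 2015; Blanchet and Glynn, 2015). Syed and Wang (2023, Theorem 2.2) obtain the rate $O(1/T)$ at any depth for links with bounded second derivatives, provided that the innermost integrand has $2^{D+1}$ moments. That theorem allows links that are not Lipschitz, which we do not treat. For Lipschitz links and two moments, their Theorem 2.4 gives an unbiased estimator with $2-\delta$ moments. Sun et al. (2026) derandomize this estimator and give a quantum version.

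Şen et al. (2026) reach a root MSE of $\varepsilon$ at cost $O(\varepsilon^{-2}\log^{2D}(1/\varepsilon))$ for Lipschitz links and $O(\varepsilon^{-2})$ for smooth links. Their sample sizes do not depend on the samples, so our Theorem 3 shows that the second bound cannot hold uniformly under variance bounds alone. For a single nesting, Giorgi et al. (2018) allow Hölder continuous derivatives.

Adaptive inner sampling has been used at a single level to handle discontinuous links (Broadie et al., 2011; Giles and Haji-Ali, 2019). Nguyen (2026), building on Lee and Valiant (2021) and Dewasurendra (2026a,b), separates adaptive from non-adaptive sampling for a single nesting with bounded outputs and links of low regularity. Our lower bound shares with that work the use of symmetric perturbations at many scales. The principle that rare regions of high variance favor adaptive methods appears in Heinrich (2024).

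Besides randomized telescoping, our estimator borrows two ideas. One is to multiply independent errors instead of squaring a single error, as in estimators based on power series (Blanchet et al., 2015; Rainforth et al., 2018, Section 4.4; Chopin et al., 2024). The other is to estimate a reciprocal probability by a waiting time, as in inverse sampling (Haldane, 1945).

## 2 Problem Formulation

We use the notation of Rainforth et al. (2018). Fix $D\ge1$ and random variables $y^{(0)},\dots,y^{(D)}$. Define

$$F_D=f_D(y^{(0:D)}),\qquad F_k=f_k\big(y^{(0:k)},\gamma_{k+1}(y^{(0:k)})\big)\quad(k<D),\qquad \gamma_k(y^{(0:k-1)})=\mathbb E[F_k\mid y^{(0:k-1)}].$$

The target is $\gamma_0$. We call $f_0,\dots,f_{D-1}$ the *links*, and primes denote derivatives in their last argument.

An estimator knows the functions $f_k$. It learns about the distribution only by drawing $y^{(k)}$ given a history $y^{(0:k-1)}$ that it has already generated. Its *cost* is the total number of draws. The draws form a tree, and the estimator is *non-adaptive* if the shape of this tree is chosen, possibly at random, before any draw is seen.

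Fix $q\in(1,2]$. We make three assumptions, the last two for every $k<D$ and every history.

**(A1)** $\|F_k-\gamma_k\|_q\le\varsigma_k<\infty$ for $0\le k\le D$.

**(A2)** $f_k$ is continuously differentiable in its last argument, and $|f_k'|\le K_k$, where $K_k>0$.

**(A3)** $|f_k'(x)-f_k'(x')|\le\omega_k(|x-x'|)$, where $\omega_k$ is non-decreasing and $\int_0^{r_k}\omega_k(t)\,dt/t\le K_k$ for some $r_k>0$.

The norm in (A1) is taken under the joint law, so conditional moments may be unbounded. Every Hölder or Dini modulus satisfies (A3) for a small enough $r_k$.

The smooth case of Rainforth et al. is $q=2$ and $|f_k''|\le C_k$, for which we may take $\omega_k(t)=C_kt$ and $r_k=K_k/C_k$. Like Syed and Wang, we read their derivative bounds as holding for all values of the last argument.

## 3 Convergence of Secant Estimators

We begin with one function $f$ and i.i.d. inputs of mean $\mu$. We want an unbiased estimate of $f(\mu)$ that has as many moments as the inputs, because such a construction can be nested repeatedly. We first explain the idea.

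Let $a$ be an estimate of $\mu$. Linearizing $f$ at $a$ leaves an error of order $|a-\mu|^2$, and this square is what halves the number of moments. The secant through two estimates $a$ and $b$ leaves an error of order $|a-\mu|\,|b-\mu|$. If $a$ and $b$ are independent, this product has as many moments as each factor.

Write $f[a,b]=\int_0^1f'(a+t(b-a))\,dt$ for the slope of the secant. For $\ell\ge0$, let $u_\ell$ and $u_\ell'$ be means of $n_\ell=2^\ell$ inputs, all mutually independent. Put

$$\Delta_0=f(u_0)+f[u_0,u_1](u_0'-u_0),\qquad \Delta_\ell=\big(f[u_\ell,u_{\ell+1}]-f[u_{\ell-1},u_\ell]\big)(u_\ell'-u_\ell)\quad(\ell\ge1).\tag{1}$$

The expectations of these terms sum to $f(\mu)$.

A second difficulty remains. If the inputs have a large spread $\sigma$, smoothness does not help for the first $O(\log\sigma)$ terms, and these need extra samples. Yet $\sigma$ is unknown, and it may be determined by values that are almost never seen. We therefore let an observed large fluctuation trigger the extra work, and use a waiting time to correct for the unknown probability of the trigger.

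To define the estimator, suppose that $f$ satisfies (A2) and (A3) with $K=r=1$. The general case follows by rescaling. Let $c=(q-1)/4$ and, for $\ell\ge1$,

$$\theta_\ell=n_\ell^{1-c},\qquad b_\ell=\lceil n_\ell^{c}\rceil,\qquad m_\ell=b_\ell n_\ell,\qquad h_\ell=\ell^{2/(q-1)},\qquad \epsilon_\ell=\omega(n_\ell^{-c}).$$

Split $\Delta_\ell=\Delta_\ell^++\Delta_\ell^-$, where $\Delta_\ell^+=\Delta_\ell\mathbf 1_{R_\ell}$ and $R_\ell=\{|u_{\ell+1}-u_{\ell-1}|>n_\ell^{-c}\}$.

For a random variable $Y$ and $\lambda>0$, let $\mathcal P_\lambda[Y]$ be $1/\lambda$ times the sum of a Poisson$(\lambda)$ number of independent copies of $Y$. Set $\mathcal P_0[Y]=0$.

A *probe* is a variable $|X-X'|/\sqrt U$, where $X,X'$ are fresh inputs and $U$ is an independent uniform variable on $(0,1)$. We use probes in two ways.

- Draw one probe $\xi$. If $\xi\le\theta_\ell$, set $G_\ell=0$. Otherwise draw fresh probes until one exceeds $\theta_\ell$ or $m_\ell$ have been drawn, and let $G_\ell$ be the number drawn.
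- To form one copy of $Y_\ell$, draw $m_\ell$ fresh probes. If any exceeds $\theta_\ell$, set $Y_\ell=0$. Otherwise let $Y_\ell$ be the mean of $b_\ell$ fresh copies of $\Delta_\ell^+$.

Using fresh copies in every term, the estimator is

$$Z=\Delta_0+\sum_{\ell\ge1}\mathcal P_{\epsilon_\ell/n_\ell}[\Delta_\ell^-]+\sum_{\ell\ge1}G_\ell\,\mathcal P_{G_\ell h_\ell/n_\ell}[\Delta_\ell^+]+\sum_{\ell\ge1}\mathcal P_{1/(\ell^2m_\ell)}[Y_\ell].\tag{2}$$

The Poisson intensities have an almost surely finite sum. One can therefore draw the total count first and then assign its levels, so only finitely many terms are computed.

**Theorem 1.** *Let $q\in(1,2]$ and $\nu=(q+1)/(q-1)$. There is a constant $A\ge1$, depending only on $q$, with the following property. Let $f$ satisfy (A2) and (A3) with parameters $K,\omega,r$. There is a procedure, depending only on $q,f,K,\omega,r$, that reads i.i.d. inputs one at a time, stops after $N$ of them and returns $Z$. For every input law with mean $\mu$ and $\sigma=\|X-\mu\|_q<\infty$,*

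$$\mathbb EZ=f(\mu),\qquad \|Z-f(\mu)\|_q\le K\sigma,\qquad \mathbb EN\le A\log^{\nu}(e+\sigma/r).$$

*Proof.* The procedure averages a fixed number of rescaled copies of (2). See Appendix A. ∎

### 3.1 Repeated Nesting and Finite Budgets

We now nest this procedure. Given $y^{(0:D-1)}$, the estimator $Z_D$ draws $y^{(D)}$ and returns $F_D$. Given $y^{(0:k-1)}$ with $k<D$, the estimator $Z_k$ draws $y^{(k)}$. It then applies Theorem 1 to $f_k(y^{(0:k)},\cdot)$, using independent runs of $Z_{k+1}$ at $y^{(0:k)}$ as inputs.

The costs of the levels multiply along a history. Their product is integrable at every depth because the cost in Theorem 1 is only polylogarithmic in $\sigma$. This gives our main result.

**Theorem 2.** *Assume (A1)–(A3), and define*

$$\Sigma_k=\sum_{j=k}^D\Big(\prod_{i=k}^{j-1}K_i\Big)\varsigma_j,\qquad \Gamma=(D+1)\prod_{k=0}^{D-1}A\Big(\nu D+\log\big(1+\Sigma_{k+1}/r_k\big)\Big)^{\nu}.$$

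*(i) The estimator $Z_0$ is unbiased for $\gamma_0$, has expected cost at most $\Gamma$, and satisfies $\|Z_0-\gamma_0\|_q\le\Sigma_0$. If $q=2$, then*

$$\operatorname{Var}Z_0\le\sum_{k=0}^D\Big(\prod_{i=0}^{k-1}K_i^2\Big)\varsigma_k^2.$$

*(ii) For every $T\ge2(D+1)$, there is an estimator $\hat\gamma_T$ that never uses more than $T$ draws and satisfies*

$$\mathbb E|\hat\gamma_T-\gamma_0|^q\le224\,\Sigma_0^q\,(\Gamma/T)^{q-1}.$$

*For $q=2$, its MSE is thus at most $224\,\Gamma\Sigma_0^2/T$.*

*(iii) If an estimator has expected cost at most $T\ge1$ on all problems satisfying (A1)–(A3), then $\mathbb E|\hat\gamma-\gamma_0|^q\ge\varsigma_0^qT^{1-q}/200$ on one of them.*

*Proof.* See Appendix B. ∎

The minimax rate at any fixed depth is therefore the same as without nesting. The estimator $Z_0$ does not need to know the $\varsigma_k$. When $q=2$, averages of its copies obey the ordinary central limit theorem. The curvature bounds $C_k$ enter only through logarithms, whereas the NMC bound is quadratic in them.

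### 3.2 The Need for Adaptive Sampling

We next ask whether the probes can be dispensed with. Fix $D\ge1$ and positive constants $K_k,C_k,\varsigma_k$. Consider all problems that satisfy (A1) with $q=2$, (A2) and $|f_k''|\le C_k$. Let $\mathcal R(T)$ be the infimum of the worst-case MSE over estimators with expected cost at most $T$. Let $\mathcal R_{\rm na}(T)$ be the same infimum over non-adaptive estimators.

**Theorem 3.** *As $T\to\infty$, with constants depending only on $D$ and the $K_k,C_k,\varsigma_k$,*

$$\mathcal R(T)\asymp\frac1T,\qquad \mathcal R_{\rm na}(T)\asymp\frac{(\log T)^{2D}}{T}.$$

*Proof.* The first statement follows from Theorem 2. For the second, see Appendix C. ∎

Thus no non-adaptive method can use smoothness to improve on the rate that Şen et al. (2026) obtain for Lipschitz links. This holds however the samples are combined, and even for links that do not depend on the history.

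## 4 Special Cases

### 4.1 Slightly More Than Two Moments

The obstruction in Theorem 3 is specific to having only two moments. With a little more integrability, we can replace (2) at every level by the simpler, non-adaptive rule

$$Z=\Delta_0+\sum_{\ell\ge1}\mathcal P_{1/(\ell^2n_\ell)}[\Delta_\ell].\tag{3}$$

This rule uses none of the constants of the problem. Write $s_k^2=\operatorname{Var}(F_k\mid y^{(0:k-1)})$.

**Theorem 4.** *Suppose that $|f_k'|\le K_k$ and $|f_k''|\le C_k$ for $k<D$, and that $\mathbb E[s_k^2\log^{3k}(e+s_k)]<\infty$ for $k\le D$. Then nesting (3) gives an unbiased non-adaptive estimator of $\gamma_0$ with finite variance and finite expected cost.*

*Proof.* See Appendix D. ∎

The condition holds if the conditional variances are bounded, or if each $F_k-\gamma_k$ has a moment of some order above two.

### 4.2 Vector-Valued Links

Theorems 1 and 2 extend to links between Euclidean spaces, with constants independent of the dimensions. One reads $f'$ as the Jacobian and measures it in operator norm. The proofs are unchanged, except that inequality (4) below is used with the constant $4$, which follows by symmetrization. This changes $A$ and at most doubles the constant $224$.

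## 5 Examples

### 5.1 An Analytic Model

The following example shows that the existing unbiased estimator can fail on a fixed problem with finite variance. Take $D=1$, $f_0(x)=\sqrt{1+x^2}$ and $F_1=y^{(1)}$. Let $y^{(1)}$ be symmetric and independent of $y^{(0)}$, with $\mathbb P(|y^{(1)}|>x)=(x\log x)^{-2}$ for $x\ge e$. Its variance is finite, so Theorems 2 and 4 both apply.

The estimator of Blanchet and Glynn (2015) and Syed and Wang (2023) picks a level $\ell$ with probability $\lambda_\ell$. It draws $n=2^\ell$ samples and returns $H_\ell/\lambda_\ell$. For $\ell\ge1$,

$$H_\ell=f_0\big(\tfrac{a+b}2\big)-\tfrac12\big(f_0(a)+f_0(b)\big),$$

where $a$ and $b$ are the means of the two halves of the sample.

Consider the event that exactly one sample lies in $(n,2n]$ and the others contribute at most a small fixed constant to $|a|$ and $|b|$. By the law of large numbers, its probability is of order $1/(n\ell^2)$. On this event, strict convexity keeps $|H_\ell|$ away from zero. Hence $2^\ell\,\mathbb EH_\ell^2\gtrsim\ell^{-2}$ for large $\ell$, and the Cauchy–Schwarz inequality gives

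$$\Big(\sum_\ell\lambda_\ell2^\ell\Big)\Big(\sum_\ell\frac{\mathbb EH_\ell^2}{\lambda_\ell}\Big)\ge\Big(\sum_\ell\sqrt{2^\ell\,\mathbb EH_\ell^2}\Big)^2=\infty.$$

Every choice of the $\lambda_\ell$ therefore gives infinite expected cost or infinite variance.

### 5.2 Regularized Optimal Stopping

For entropy-regularized stopping with rewards $g_k(y^{(0:k)})$ and temperature $\lambda$, we have $f_D=g_D$ and $f_k=\lambda\log(e^{g_k/\lambda}+e^{x/\lambda})$. These links have $K_k=1$ and $r_k=4\lambda$. Since $|f_k|\le|g_k|+|x|+\lambda\log2$, square-integrable rewards satisfy (A1) with $q=2$. Theorem 2 then gives an unbiased value estimate with finite variance, at an expected cost polylogarithmic in $1/\lambda$. For $D=10$, the corresponding guarantee of Syed and Wang requires a moment of order $2048$.

## 6 Conclusions

For smooth Lipschitz links, nesting to any fixed depth leaves the MC convergence rate unchanged and requires no extra moments. Secants prevent the loss of moments, and adaptive sample sizes remove a factor $\log^{2D}T$ that is otherwise unavoidable. Our results concern rates. The constant $\Gamma$ contains a factor $D^{\nu D}$ that we have not tried to optimize, and we have not tested the estimators numerically.

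## Appendix A. Proof of Theorem 1 – A Single Function of a Mean

In this appendix, $\lesssim$ hides constants that depend only on $q$. Replacing $f(x)$ by $f(rx)/(Kr)$ and $X$ by $X/r$, we may assume $K=r=1$.

We use the inequality of von Bahr and Esseen (1965). For independent centered variables and $1\le q\le2$,

$$\mathbb E\Big|\sum_iV_i\Big|^q\le2\sum_i\mathbb E|V_i|^q.\tag{4}$$

By Fatou's lemma it also applies to almost surely convergent series. It suffices to prove the theorem for (2) with the weaker bound $\|Z-f(\mu)\|_q\lesssim\sigma$, since by (4) averaging a fixed number of copies removes the constant.

The variable $\mathcal P_\lambda[Y]$ has mean $\mathbb EY$ and absolute mean at most $\mathbb E|Y|$. It also satisfies

$$\mathbb E|\mathcal P_\lambda[Y]-\mathbb EY|^q\lesssim\lambda^{1-q}\,\mathbb E|Y|^q.\tag{5}$$

To see this, split the Poisson sum into $j\ge\lambda$ independent pieces of intensity $\lambda/j$. The number of terms in a piece has second moment at most $2\lambda/j$, so the piece has $q$th moment at most $(2\lambda/j)\mathbb E|Y|^q$. Now center the pieces and apply (4).

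Let $\tilde X=X-X'$ be a difference of two independent inputs, and put $\tau=\|\tilde X\|_q\le2\sigma$. Define

$$p_\ell=\mathbb P(\xi>\theta_\ell)=\mathbb E\min(1,\tilde X^2/\theta_\ell^2)\le(\tau/\theta_\ell)^q,\qquad \rho_\ell=n_\ell p_\ell,\qquad e_\ell=(1-p_\ell)^{m_\ell}.$$

Also put $d_\ell=\mathbb E\Delta_\ell^+$ and $W_\ell=u_\ell'-u_\ell$. The variable $W_\ell$ is a mean of $n_\ell$ copies of $\tilde X$, so $\mathbb E|W_\ell|^q\le2\tau^qn_\ell^{1-q}$.

**Unbiasedness.** Let $S_\ell$ be the secant through $u_\ell$ and $u_{\ell+1}$:

$$S_\ell(x)=f(u_\ell)+f[u_\ell,u_{\ell+1}](x-u_\ell)=f(u_{\ell+1})+f[u_\ell,u_{\ell+1}](x-u_{\ell+1}).$$

With $S_{-1}=0$, we have $\Delta_\ell=S_\ell(u_\ell')-S_{\ell-1}(u_\ell')$. The secants are affine and independent of $u_\ell'$, so $\sum_{\ell\le L}\mathbb E\Delta_\ell=\mathbb ES_L(\mu)$. Since $|S_L(\mu)-f(\mu)|\le2|u_L-\mu|$, the series sums to $f(\mu)$.

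The mean of the truncated waiting time gives

$$\mathbb EG_\ell=p_\ell\sum_{i=0}^{m_\ell-1}(1-p_\ell)^i=1-e_\ell.$$

The three terms with index $\ell$ in (2) therefore have means $\mathbb E\Delta_\ell^-$, $(1-e_\ell)d_\ell$ and $e_\ell d_\ell$, which add to $\mathbb E\Delta_\ell$. This remains true if $\epsilon_\ell=0$, because then $\Delta_\ell^-=0$. Their absolute means add to at most $\mathbb E|\Delta_\ell|\le2\,\mathbb E|W_\ell|$, which is summable. Hence $\mathbb EZ=f(\mu)$.

**Cost.** A copy of $\Delta_\ell$ uses at most $5n_\ell$ inputs, and a copy of $Y_\ell$ uses at most $7m_\ell$. Since $\omega$ is non-decreasing,

$$\sum_{\ell\ge1}\epsilon_\ell\le\frac1{c\log2}\int_0^1\frac{\omega(t)}t\,dt\lesssim1.$$

The first and third sums in (2) thus have expected cost $\lesssim1$.

Our choice of $c$ gives $1+c-q(1-c)\le-c$. Therefore $\mathbb EG_\ell\le\min(1,m_\ell p_\ell)\le\min(1,2\tau^q2^{-c\ell})$. The second sum, including its probes, has expected cost

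$$\lesssim1+\sum_\ell h_\ell\min(1,2\tau^q2^{-c\ell})\lesssim\log^\nu(e+\tau).$$

**Bounds for one level.** It remains to bound the $q$th moment. If $\tau=0$, then $Z=f(\mu)$. We may therefore assume that every $p_\ell$ is positive.

Truncating the symmetric variables $\tilde X_i$ at $s$ and applying Chebyshev's inequality gives

$$\mathbb P\Big(\Big|\sum_{i\le n}\tilde X_i\Big|>s\Big)\le n\,\mathbb E\min(1,\tilde X^2/s^2).$$

Now $u_{\ell+1}$ is the average of four block means of size $n_\ell/2$. On $R_\ell$, one of them differs from $u_{\ell-1}$ by more than $n_\ell^{-c}$. Taking $n=n_\ell/2$ and $s=\theta_\ell/2$, we obtain $\mathbb P(R_\ell)\le8\rho_\ell$.

We have $|\Delta_\ell^-|\le\epsilon_\ell|W_\ell|$ and $|\Delta_\ell^+|\le2|W_\ell|\mathbf 1_{R_\ell}$. The event $R_\ell$ is independent of $W_\ell$, so

$$\mathbb E|\Delta_\ell^-|^q\lesssim\epsilon_\ell^q\tau^qn_\ell^{1-q},\qquad \mathbb E|\Delta_\ell^+|^q\lesssim\min(1,\rho_\ell)\tau^qn_\ell^{1-q},\qquad |d_\ell|\lesssim\min(1,\rho_\ell)\,\mathbb E|W_\ell|.\tag{6}$$

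Also $\|\Delta_0-f(\mu)\|_q\le\sigma+\tau$. We now treat the three sums in (2).

**The first sum.** By (4), (5) and (6), its centered $q$th moment is $\lesssim\tau^q\sum_\ell\epsilon_\ell\lesssim\tau^q$.

**The third sum.** We have $e_\ell\le\exp(-b_\ell\rho_\ell)$. By (4) and (6),

$$\mathbb E|Y_\ell|^q\lesssim e_\ell\big(|d_\ell|^q+b_\ell^{1-q}\mathbb E|\Delta_\ell^+|^q\big)\lesssim\exp(-b_\ell\rho_\ell)\big(\rho_\ell^q+b_\ell^{1-q}\rho_\ell\big)\tau^qn_\ell^{1-q}\lesssim b_\ell^{-q}\tau^qn_\ell^{1-q}.$$

The last step uses the boundedness of $(x^q+x)\exp(-x)$ on $[0,\infty)$. By (4) and (5), the centered $q$th moment of the sum is $\lesssim\tau^q\sum_\ell\ell^2/b_\ell\lesssim\tau^q$.

**The second sum.** Given all the $G_\ell$, its terms are independent with means $G_\ell d_\ell$. By (4), (5) and (6), its difference from $\sum_\ell G_\ell d_\ell$ has $q$th moment

$$\lesssim\sum_\ell\mathbb E[G_\ell]\,h_\ell^{1-q}\tau^q\le\tau^q\sum_\ell\ell^{-2}.$$

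It remains to bound $\sum_\ell G_\ell d_\ell$. Given $\xi>\theta_\ell$, the variable $G_\ell$ is a truncated geometric variable, with $L^2$ norm at most $\sqrt2/p_\ell$. The events $\{\xi>\theta_\ell\}$ are nested, so they have the same joint law as the events $\{U<p_\ell\}$ for a single uniform variable $U$. Minkowski's inequality, applied conditionally on $\xi$, and (6) give

$$\Big\|\sum_\ell G_\ell d_\ell\Big\|_q\lesssim\|\Psi\|_q,\qquad \Psi=\sum_{\ell\ge1}\mathbf 1\{U<p_\ell\}\min(n_\ell,1/p_\ell)\,\mathbb E|W_\ell|.$$

The following lemma therefore completes the proof of Theorem 1.

**Lemma 1.** $\|\Psi\|_q\lesssim\tau$.

*Proof.* Put $t_j=\mathbb P(|\tilde X|>\theta_j)$, and fix $1/q<\alpha<\beta<1$. Decompose $\tilde X$ over the ranges $|\tilde X|\le\theta_\ell$ and $\theta_j<|\tilde X|\le\theta_{j+1}$ for $j\ge\ell$. Each piece is centered by symmetry. Bound the sample mean of the first piece in $L^2$, and those of the others in both $L^1$ and $L^2$. Since $\theta_{j+1}\le2\theta_j$ and $\beta>1/2$,

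$$\mathbb E|W_\ell|\le\theta_\ell\sqrt{\frac{p_\ell}{n_\ell}}+2\sum_{j\ge\ell}\theta_j\min\Big(t_j,\sqrt{\frac{t_j}{n_\ell}}\Big)\le\theta_\ell\sqrt{\frac{p_\ell}{n_\ell}}+2n_\ell^{\beta-1}\sum_{j\ge\ell}\theta_jt_j^\beta.$$

Let $\Psi_1$ and $\Psi_2$ be the contributions of these two terms, so that $\Psi\le\Psi_1+\Psi_2$.

For $\Psi_1$, put $x_\ell=\theta_\ell p_\ell^{1/q}\le\tau$ and $\eta_\ell=\theta_\ell n_\ell^{-1/q}$. Then $\rho_\ell=(x_\ell/\eta_\ell)^q$, and the $\ell$th term of $\Psi_1$ has $L^q$ norm

$$x_\ell\min(x_\ell/\eta_\ell,\ \eta_\ell/x_\ell)^{q/2}\le\tau\min(\tau/\eta_\ell,\ \eta_\ell/\tau)^{q/2}.$$

The inequality holds because the left side is non-decreasing in $x_\ell$ when $q\le2$. As $c<1-1/q$, the $\eta_\ell$ form an increasing geometric sequence. Summing over $\ell$ gives $\|\Psi_1\|_q\lesssim\tau$.

For $\Psi_2$, exchange the sums. If $\ell\le j$ and $U<p_\ell$, then $p_\ell\ge\max(U,t_j)$. For every $P>0$, summing two geometric series gives $\sum_\ell\min(n_\ell,1/P)n_\ell^{\beta-1}\lesssim P^{-\beta}$. Hence

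$$\Psi_2\lesssim\sum_j\theta_jg_j^\beta,\qquad g_j=\min(1,t_j/U).$$

Let $H=\sup_j\theta_jg_j^\alpha$. Then $g_j^\beta\le\min\big(1,(H/\theta_j)^{\beta/\alpha}\big)$. The $\theta_j$ are geometric and $\beta/\alpha>1$, so $\Psi_2\lesssim H$. Finally, $\alpha q>1$ implies $\mathbb Eg_j^{\alpha q}\lesssim t_j$. Therefore

$$\mathbb EH^q\le\sum_j\theta_j^q\,\mathbb Eg_j^{\alpha q}\lesssim\sum_j\theta_j^qt_j=\mathbb E\sum_{j:\,\theta_j<|\tilde X|}\theta_j^q\lesssim\tau^q.\qquad∎$$

## Appendix B. Proof of Theorem 2 – Repeated Nesting

**Part (i).** Let $\sigma_k^q=\mathbb E[\,|Z_k-\gamma_k|^q\mid y^{(0:k-1)}]$. We show by backward induction that, for almost every history, $Z_k$ terminates almost surely and is conditionally unbiased, and that $\|\sigma_k\|_q\le\Sigma_k$.

This is immediate for $k=D$. If it holds for $k+1$, then Theorem 1 applies at almost every $y^{(0:k)}$ and gives

$$\mathbb E[Z_k\mid y^{(0:k)}]=F_k,\qquad \|Z_k-F_k\|_q\le K_k\|\sigma_{k+1}\|_q.$$

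The triangle inequality yields $\|\sigma_k\|_q\le\varsigma_k+K_k\Sigma_{k+1}=\Sigma_k$. When $q=2$, the variables $Z_k-F_k$ and $F_k-\gamma_k$ are orthogonal. Then $\mathbb E\sigma_k^2\le\varsigma_k^2+K_k^2\,\mathbb E\sigma_{k+1}^2$, which gives the variance bound.

Let $c_k(y^{(0:k-1)})$ be the conditional expected cost of $Z_k$, and put $\Lambda_k=A\log^\nu(e+\sigma_{k+1}/r_k)\ge1$. Given $y^{(0:k)}$, the decision to request an input is independent of the run that produces it. Hence

$$c_D=1,\qquad c_k\le1+\mathbb E[\Lambda_kc_{k+1}\mid y^{(0:k-1)}].$$

Iterating and applying Hölder's inequality,

$$c_0\le(D+1)\,\mathbb E\prod_{k<D}\Lambda_k\le(D+1)\prod_{k<D}\|\Lambda_k\|_D.$$

For $s\ge1$, the map $x\mapsto\log^s(e^s+x)$ is concave on $[0,\infty)$. Jensen's inequality therefore gives $\|\log(e+V)\|_s\le s+\log(1+\mathbb EV)$ for $V\ge0$. Taking $s=\nu D$ and $V=\sigma_{k+1}/r_k$ shows that $c_0\le\Gamma$.

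**Part (ii).** Run independent stages $j=1,2,\dots$, with $N_j=\lfloor4^{-j}T/(2\Gamma)\rfloor$.

- If $N_j\ge1$, try to generate $N_j$ copies of $Z_0$ using at most $2^{-j-1}T$ draws. On success, return their mean. Otherwise move to the next stage.
- If $N_j=0$, return the NMC estimate that uses one sample at each level.

The total cost is at most $T/2+D+1\le T$. By Markov's inequality, stage $j$ fails with probability at most $2^{-j}$. It is therefore reached with probability at most $2^{-j(j-1)/2}$. The numbers $w_j=4^j2^{-j(j-1)/2}$ satisfy $\max_jw_j=8$ and $\sum_jw_j<26$.

If $N_j\ge1$, then $N_j\ge4^{-j}T/(4\Gamma)$. By (4), the mean of $N_j$ uninterrupted runs has $q$th power error at most

$$2\Sigma_0^qN_j^{1-q}\le8\cdot4^j\,\Sigma_0^q(\Gamma/T)^{q-1}.$$

Multiplying the error by the indicator of success can only reduce it. These stages thus contribute at most $208\,\Sigma_0^q(\Gamma/T)^{q-1}$ in total.

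The first $j$ with $N_j=0$ satisfies $1<2\Gamma4^j/T$. It is reached with probability at most $\min(1,16\Gamma/T)\le16(\Gamma/T)^{q-1}$. The one-sample NMC estimate has $L^q$ error at most $\Sigma_0$, by the same triangle inequality as in part (i). Adding the two contributions gives the constant $224$.

**Part (iii).** Let $f_0=y^{(0)}$, and let all the other $f_k$ vanish. In one problem, $y^{(0)}=0$ always. In the other, $y^{(0)}=\varsigma_0T^{1/q}$ with probability $1/(4T)$ and is zero otherwise. Both satisfy the assumptions, and their targets differ by $\delta=\varsigma_0T^{1/q-1}/4$.

Run the estimator on both problems with the same random seed. On the first it makes at most $T$ draws in expectation, so the two runs coincide with probability at least $3/4$. When they coincide, one of the two errors is at least $\delta/2$. The larger of the two risks is therefore at least $\frac38(\delta/2)^q\ge\varsigma_0^qT^{1-q}/200$. ∎

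## Appendix C. Proof of Theorem 3 – Non-Adaptive Estimators

### C.1 The Upper Bound

This rate is due to Şen et al. (2026). We include the standard multilevel argument to confirm that it holds under our assumptions. We construct estimators $I_{k,j}$ of $\gamma_k$, on deterministic trees, with $L^2$ error $O(2^{-j})$ and cost $O(4^j(j+1)^{2(D-k)})$.

Let $I_{D,j}$ be a mean of $4^j$ samples. For $k<D$, put $\phi_i=f_k(y^{(0:k)},I_{k+1,i})$ and $\phi_{-1}=0$. Let $I_{k,j}$ be the sum over $0\le i\le j$ of independent means of $(j+1)4^{j-i}$ copies of $\phi_i-\phi_{i-1}$. Each copy uses one fresh $y^{(k)}$, shared by its two terms.

By (A1), (A2) and induction, a copy has expected conditional variance $O(4^{-i})$. The conditional bias of $I_{k,j}$ has $L^2$ norm $O(2^{-j})$. Summing the variances and costs over $i$ gives the claim. Taking $k=0$ and the largest $j$ that fits the budget gives $\mathcal R_{\rm na}(T)=O(T^{-1}\log^{2D}T)$.

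### C.2 Information Lost at One Level

Notation in the rest of this appendix is local to it. Let $(P_x)_{x\in I}$ be positive probability densities indexed by a real interval. Call the family *$M$-regular* if $x\mapsto P_x$ extends pointwise to an entire function and

$$\int\frac{|P_{x+z}|^2}{P_x}\le e^{M|z|^2}\qquad(x\in I,\ z\in\mathbb C).$$

The family $\mathcal N(x,1)$ is $1$-regular, and the constants $M$ add under independent products. By Jensen's inequality, regularity implies $\mathrm{KL}(P_{x'}\,\|\,P_x)\le M(x'-x)^2$.

Fix $L$ scales $a_i=4^{1-i}a_1$, and put $w_i=1/(La_i)$. For $|\theta|\le a_L/3$, let $\pi_\theta$ be the law of independent digits $b_1,\dots,b_L\in\{-1,0,1\}$ with

$$\mathbb P(b_i=1)=\mathbb P(b_i=-1)=\frac{1+\theta w_i}4,\qquad \mathbb P(b_i=0)=\frac{1-\theta w_i}2.$$

Put $x(b)=\sum_ia_ib_i$, so that $|x(b)|\le4a_1/3$.

**Lemma 2.** *There is a universal constant $B$ such that, if $(P_x)$ is $M$-regular on $|x|\le4a_1/3$ with $M>0$, then $Q_\theta=\sum_b\pi_\theta(b)P_{x(b)}$ is $(BM/L^2)$-regular on $|\theta|\le a_L/3$.*

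*Proof.* Both $\pi_\theta$ and $Q_\theta$ are polynomials in $\theta$, so they extend to complex arguments. Fix a real $\theta$ in the given range and $z\in\mathbb C$. Put $\zeta=|z|\sqrt M/L$, and first suppose $\zeta\ge1$.

Call digit $i$ *coarse* if $a_i>1/(128\zeta\sqrt M)$, and *fine* otherwise. For an assignment $\alpha$ of the coarse digits, let $Q^\alpha_\theta$ be the mixture over the fine digits. The Cauchy–Schwarz inequality gives

$$\int\frac{|Q_{\theta+z}|^2}{Q_\theta}\le\sum_\alpha\frac{|\pi_{\theta+z}(\alpha)|^2}{\pi_\theta(\alpha)}\int\frac{|Q^\alpha_{\theta+z}|^2}{Q^\alpha_\theta}.\tag{7}$$

Since $|\theta w_i|\le1/3$ and $\sum_{\rm coarse}|z|w_i\le\frac43\cdot128\zeta^2$,

$$\sum_\alpha\frac{|\pi_{\theta+z}(\alpha)|^2}{\pi_\theta(\alpha)}=\prod_{\rm coarse}\Big(1+\frac{|z|^2w_i^2}{1-\theta^2w_i^2}\Big)\le\prod_{\rm coarse}e^{2|z|w_i}\le e^{342\zeta^2}.$$

We next bound the last integral in (7). Fix $\alpha$, let $x$ be the contribution of the coarse digits to $x(b)$, and write $\|g\|^2=\int|g|^2/Q_\theta^\alpha$. Put $\rho=\sum_{\rm fine}a_i\le1/(96\zeta\sqrt M)$.

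The density $Q_\theta^\alpha$ is an average of densities $P_{x+u'}$ with $|u'|\le\rho$. Convexity of the reciprocal therefore gives, for all complex $u$,

$$\|P_{x+u}\|\le e^{M(|u|+\rho)^2/2}\le2e^{M|u|^2}.$$

Write $P_{x+u}=\sum_jc_ju^j$. Then $\|c_0\|\le2$. For $j\ge1$, Cauchy's formula on the circle $|u|^2=j/(2M)$ gives $\|c_j\|\le2(2eM/j)^{j/2}$.

Now $Q^\alpha_{\theta+z}=\int P_{x+u}\,\lambda(du)$, where $\lambda$ is the finitely supported complex measure with

$$\int e^{tu}\lambda(du)=\prod_{\rm fine}\Big[1+\frac{1+(\theta+z)w_i}2\big(\cosh(ta_i)-1\big)\Big].$$

We have $|\cosh s-1|\le e^{|s|^2/2}-1$ for complex $s$, and $1+\beta(e^y-1)\le e^{\beta y}$ for $\beta\ge1$ and $y\ge0$. The product therefore has modulus at most $e^{v|t|^2/2}$, where

$$v=\sum_{\rm fine}(1+|z|w_i)a_i^2\le\rho^2+\frac{|z|\rho}L\le\frac1{64M}.$$

By Cauchy's formula again, $|\int u^j\lambda(du)|\le j!\,(ev/j)^{j/2}$ for $j\ge1$. The total mass of $\lambda$ is one. Using $j!\le j^j$, we obtain

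$$\|Q^\alpha_{\theta+z}\|\le2\sum_{j\ge0}(2e^2Mv)^{j/2}\le4.$$

Thus (7) is at most $16e^{342\zeta^2}\le e^{345\zeta^2}$ whenever $\zeta\ge1$.

Finally, suppose $\zeta<1$. Since $\int Q_{\theta+z}=1$,

$$\int\frac{|Q_{\theta+z}|^2}{Q_\theta}=1+\int\frac{|Q_{\theta+z}-Q_\theta|^2}{Q_\theta}.$$

Apply the maximum principle on the disc $\zeta\le1$ to the polynomial $(Q_{\theta+z}-Q_\theta)/z$, which takes values in $L^2(1/Q_\theta)$. By the bound at $\zeta=1$, the right side is at most $1+e^{345}\zeta^2$. The lemma follows with $B=e^{345}$. ∎

We also need a link that recovers $\theta$. Define

$$g(x(b))=\sum_ia_i(2b_i^2-1),\qquad\text{so that}\qquad \mathbb E_{b\sim\pi_\theta}\,g(x(b))=\sum_ia_i\theta w_i=\theta.\tag{8}$$

If two digit strings first differ at position $i$, their values of $x$ differ by at least $a_i/3$. Their values of $g$ differ by at most $8a_i/3$. So $g$ is well defined and $8$-Lipschitz on these points.

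Join consecutive points by rescaled copies of a fixed smooth monotone step that is flat at both ends. Extend $g$ by constants beyond the extreme points. Then $|g|\le4a_1/3$, $|g'|=O(1)$ and $|g''|=O(1/a_L)$, with universal constants.

### C.3 The Lower Bound

We stack $D$ copies of this construction, magnify them until the links have small curvature, and place them on a rare event.

**The links.** Let $T$ be large, and put $S=T^{1/4}$ and $L=\lfloor(\log_4T)/(8D)\rfloor$. For $1\le k\le D$, let *block $k$* consist of the scales $a_i=4^{-(D-k)L-i}$, $1\le i\le L$. Every value $x(b)$ from block $k<D$ is then an admissible parameter $\theta$ for block $k+1$.

Let $g_k$ be the function (8) for block $k+1$. For a small constant $\kappa\in(0,1)$, put $S_k=\kappa^{D+1-k}S$ and

$$f_k(x)=S_k\,g_k(x/S_{k+1})\quad(k<D),\qquad f_D=S_Dy^{(D)}.$$

For $k<D$ we have $|f_k|\le S_k$, $|f_k'|=O(\kappa)$ and $|f_k''|=O(\kappa4^{DL}/S_{k+1})$. As $4^{DL}\le T^{1/8}$, both derivative constraints hold once $\kappa$ is small and $T$ is large.

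**The distribution.** For a parameter $|\theta|\le4^{-DL}/3$ and an integer $J$, we generate a random problem as follows.

1. The variables $y^{(0)},\dots,y^{(D-1)}$ are independent and uniform on $\{1,\dots,J\}$.
2. Each value of $y^{(0)}$ is independently declared *active* with probability $S^{-2}$. A history is active if its first entry is.
3. The empty history has mark $\theta$. An active history of length $k\ge1$ has mark $x(b)$ from block $k$. Here $b$ is drawn from $\pi_{\theta'}$, where $\theta'$ is the mark of its parent, conditionally independently across histories.
4. After an active history of length $D$ with mark $x$, we have $y^{(D)}\sim\mathcal N(x,1)$. After an inactive history, $y^{(D)}=0$.

Keep $T$ fixed and let $J\to\infty$. With probability tending to one, the active fraction is at most $2S^{-2}$. On inactive histories each $F_k$ equals a constant. On that event, therefore, $\|F_k-\gamma_k\|_2^2\le8\kappa^2$ for all $k$, and the problem belongs to our class if $\kappa$ is small.

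At an active history of length $D$, the value $\gamma_D$ is $S_D$ times the mark. By backward induction, using (8), the law of large numbers and the Lipschitz bounds, $\gamma_k$ minus $S_k$ times the mark tends to zero in $L^2$ at active histories of length $k\ge1$. At the root we obtain

$$\gamma_0\to S^{-2}S_0\,\theta+\text{const}\qquad\text{in probability},\tag{9}$$

where the constant does not depend on $\theta$.

**The information.** Fix a non-adaptive estimator with expected cost at most $T$. Its tree is almost surely finite, and the law of the tree does not depend on $J$ or $\theta$. With probability tending to one, no two siblings receive the same label in $\{1,\dots,J\}$. Up to $o(1)$ in total variation, we may therefore suppose that the activities and marks are generated afresh at the nodes of the tree. The labels then carry no information about $\theta$.

Condition on the estimator's random seed, which fixes the tree, and reveal which children of the root are active. Consider an active child with $m\ge1$ innermost draws below it. Work upward from these draws, alternating the product rule with Lemma 2. After $D$ applications of the lemma, their joint law is $m(B/L^2)^D$-regular in $\theta$.

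The tree is independent of the activities, so the expected number of innermost draws below active children is at most $S^{-2}T$. The KL divergence between the experiments with parameters $\theta$ and $0$ is thus at most

$$S^{-2}T(B/L^2)^D\theta^2.$$

Choose $\theta^2=S^2(L^2/B)^D/(8T)$. This is admissible for large $T$, since $\theta=O(L^DT^{-1/4})$ and $4^{-DL}\ge T^{-1/8}$. The divergence is at most $1/8$. By Pinsker's inequality, the two error probabilities of any test sum to at least $3/4-o(1)$.

By (9), the two limiting targets differ by $\delta$, where

$$\delta^2=\frac{\kappa^{2D+2}L^{2D}}{8B^DT}.$$

Suppose the estimator has worst-case MSE $R$, and let the test choose the limiting target nearer to the estimate. By Chebyshev's inequality, each error probability is at most $16R/\delta^2+o(1)$. Letting $J\to\infty$ gives $R\ge3\delta^2/128$, which is of order $T^{-1}\log^{2D}T$. ∎

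## Appendix D. Proof of Theorem 4 – The Simplified Estimator

Here constants may depend on $D$ and the derivative bounds. Rule (3) is unbiased by the telescoping argument in Appendix A. The number of inputs it reads is independent of their values and has a bounded mean. The nested estimator is therefore non-adaptive and has finite expected cost.

For $\ell\ge1$, we have $|\Delta_\ell|\le\min(2K,C|u_{\ell+1}-u_{\ell-1}|)\,|u_\ell'-u_\ell|$, and the two factors are independent. For inputs of variance $\sigma^2$, it follows that

$$\operatorname{Var}Z\lesssim\sigma^2+\sigma^2\sum_{\ell\ge1}\ell^2\min(1,\sigma^22^{-\ell})\lesssim\Phi_1(\sigma^2),\qquad \Phi_j(x)=x\log^{3j}(e+x).$$

The conditional variances of the nested estimators thus satisfy $\sigma_D^2=s_D^2$ and

$$\sigma_k^2\lesssim s_k^2+\mathbb E[\Phi_1(\sigma_{k+1}^2)\mid y^{(0:k-1)}].$$

Each $\Phi_k$ is increasing and convex, with $\Phi_k(2x)\lesssim\Phi_k(x)$ and $\Phi_k(\Phi_1(x))\lesssim\Phi_{k+1}(x)$. Jensen's inequality gives

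$$\mathbb E\Phi_k(\sigma_k^2)\lesssim\mathbb E\Phi_k(s_k^2)+\mathbb E\Phi_{k+1}(\sigma_{k+1}^2).$$

By backward induction, every $\sigma_k$ is almost surely finite and every level is conditionally unbiased. Moreover, $\sigma_0^2\lesssim\sum_k\mathbb E\Phi_k(s_k^2)<\infty$. ∎

## References

Blanchet, J., Chen, N. and Glynn, P. W. (2015). Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. *Winter Simulation Conference*.

Blanchet, J. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Broadie, M., Du, Y. and Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. *Management Science* 57.

Chopin, N., Crucinio, F. R. and Singh, S. S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

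Dewasurendra, P. (2026a). When does adaptivity help nested Monte Carlo? Sharp rates for convex and Lipschitz functions. Preprint, doi:10.5281/zenodo.25687000.

Dewasurendra, P. (2026b). The price of a kink: Optimal estimation of nested expectations. Preprint, doi:10.5281/zenodo.25747611.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7.

Giorgi, D., Lemaire, V. and Pagès, G. (2018). Weak error for nested multilevel Monte Carlo. arXiv:1806.07627.

Gordy, M. B. and Juneja, S. (2010). Nested simulation in portfolio risk measurement. *Management Science* 56.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.

Heinrich, S. (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.

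Heinrich, S. (2024). Randomized complexity of mean computation and the adaption problem. *Journal of Complexity*.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17.

Nguyen, S. P. (2026). Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

Rainforth, T., Cornish, R., Yang, H., Warrington, A. and Wood, F. (2018). On nesting Monte Carlo estimators. *ICML*. arXiv:1709.06181.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.

Şen, B., Hu, Y. and Kuhn, D. (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

Sun, Y., Wang, G. and Blanchet, J. (2026). Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.

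Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*. arXiv:2301.04095.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.
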